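# Estimation of block sparsity beyond the root-$n$ rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhou and Yu estimated the soft block sparsity $k_\alpha(\mathbf x)$ from $n$ stable random projections. Their relative error has order $n^{-1/2}$ however compressible the signal is. We construct $n$ non-adaptive measurements whose noiseless relative error is $O(\Delta_k(\mathbf x)/\sqrt n)$. Here $\Delta_k(\mathbf x)\le1$ is the fraction of the signal outside its $k\asymp n/d$ largest blocks, and $d$ is the block size. The bound has no logarithmic factor, does not depend on the dimension, is stable under noise, and comes with a confidence interval. A matching lower bound holds even for adaptive measurements. If the block norms decay like $j^{-s}$, the minimax rate is $n^{-1/2}(n/d)^{-(s\min\{\alpha,1\}-1)_+}$.

## 1 Introduction

In compressive sensing one observes
$$\mathbf y=A\mathbf x+\sigma\boldsymbol\varepsilon,\qquad A\in\mathbb R^{n\times N},\quad n\ll N,$$
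where the unknown signal $\mathbf x$ consists of $p$ blocks of length $d$. The number of significant blocks governs both the required number of measurements and the tuning of recovery algorithms, so it is useful to estimate it.

Lopes [11] estimated an entropy-based sparsity measure using the stable projections of Indyk [5]. Zhou and Yu [16] extended this to the block sparsity $k_\alpha(\mathbf x)$. Their main result [16, Theorem 2] is a central limit theorem at rate $n^{-1/2}$, with a confidence interval, for $\alpha\in(0,2]\setminus\{1\}$.

### 1.1 Motivations

The signals of interest in compressive sensing are compressible. Existing methods make limited use of this.

(a) The law of a stable projection depends on $\mathbf x$ only through one norm. Without noise, the relative error in [11, 16] therefore has the same distribution for every signal. Maximum likelihood [9] improves the constant only.

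(b) For $d=1$, Prony's method recovers an exactly $k$-sparse signal from $2k$ measurements [3]. Recovery that tolerates a tail needs $\Omega(k\ln(N/k))$ non-adaptive measurements [2], although $O(k)$ suffice when the support is given [13].

(c) In data streams, Kane et al. [6] estimate norms by locating the large entries and treating the remainder separately. Cormode and Muthukrishnan [1] beat the root-$n$ rate for the second moment of Zipf data. These are the closest precedents known to us. Neither gives a tail bound at the $k$-th entry from $O(k)$ measurements of the kind proved here.

### 1.2 Contributions

First, we show that $O(dk)$ non-adaptive measurements determine the values of the large blocks stably, even though they cannot determine their positions (Lemma 1).

Second, we construct an estimator whose error is the root-$n$ error multiplied by the tail fraction of the signal, plus a noise term (Theorem 1). It needs no knowledge of the tail. For sufficiently sparse noiseless signals it is exact with high probability.

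Finally, we prove that the noiseless bound is optimal jointly in $n$, $d$ and the tail fraction (Theorem 2).

### 1.3 Organization and Notations

Section 2 introduces the tail fraction and the recovery lemma. Section 3 gives the estimator and the main theorems. Section 4 contains examples, and Section 5 concludes. All proofs are in the Appendix.

We fix $\alpha\in(0,2]\setminus\{1\}$ and put $\beta=\min\{\alpha,1\}$. The letter $a$ stands for either $1$ or $\alpha$, and $\kappa=(a-1)_+/a\le1/2$.

As in [16], the $\varepsilon_i$ are i.i.d., symmetric, integrable and independent of $A$. Both $\sigma$ and their characteristic function $\varphi_0$ are known. We normalize $E|\varepsilon_1|\le1$, so that $\varphi_0(t)\ge1/2$ for $|t|\le1/2$.

Positive constants $C,C_0,c_0,\dots$ depend only on $\alpha$ and on the parameters $\bar\rho$ and $s$ below. They never depend on $n,p,d$ or $\mathbf x$.

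## 2 Block Sparsity Measures

### 2.1 Definitions

Write $r_j=\|\mathbf x[j]\|_2$. Our designs treat all blocks alike, so in the analysis we assume $r_1\ge r_2\ge\cdots$ and append zero blocks when needed.

**Definition 1.** For $\mathbf x\ne\mathbf 0$, let $v_a=\|\mathbf x\|_{2,a}^a=\sum_jr_j^a$. The block sparsity [16] and the tail fraction are
$$k_\alpha(\mathbf x)=\Big(\frac{v_\alpha}{v_1^\alpha}\Big)^{\frac1{1-\alpha}},\qquad \Delta_k(\mathbf x)=\frac{1}{v_\beta}\sum_{j>k}r_j^\beta .$$
For $\tau>0$, let $L(\mathbf x,\tau)=\sum_j\min\{1,(r_j/\tau)^\beta\}$. Let $L(\mathbf x,0)$ be the number of non-zero blocks.

### 2.2 Properties

The tail fraction is scale invariant and non-increasing in $k$. It vanishes exactly on block $k$-sparse signals. If $B,M$ are positive integers and $L(\mathbf x,\tau)\le B$, the ordering of the $r_j$ gives
$$r_j^\beta\le\tau^\beta/M\quad(j>BM),\qquad \sum_{j>B}r_j^\beta\le B\tau^\beta. \tag{1}$$

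### 2.3 An Error Bound for Cellwise Recovery

We hash the blocks into cells and record Prony-type moments in each cell. Crowded cells are handled by higher moments shared among many cells. Layered sharing of this kind also appears in counter braids [12].

Put $m=\lceil40/\beta\rceil$, $D=m+1$, $b=2^{D+1}$ and $R_i=2^iR_0$. The integer constant $R_0$ is fixed in the Appendix.

**Measurements.** Let $1\le K\le Q$ and $Q\ge2$. Independently, each block receives a cell $c_j$ and a label $\omega_j$. We have $\Pr(c_j=c)=1/Q$ for $c=1,\dots,K$, and the block is discarded otherwise. The label is uniform on $[0,1]^D$.

Add empty cells until there are $b^I$ of them, where $K\le b^I<bK$. Partition the cells into consecutive intervals of length $b^i$, called the *nodes of height $i$*. These form a $b$-ary tree. At each node $V$ of height $i$, measure the vectors
$$\sum_{j:\,c_j\in V}\Big(\frac{c_j-\min V}{b^i}\Big)^{e}\,\omega_j^\gamma\,\mathbf x[j]\in\mathbb R^d,\qquad e\in\{0,1\},\quad|\gamma|\le R_i, \tag{2}$$
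where $\gamma$ is a multi-index. Each coordinate is measured $2m+1$ times, with its row multiplied by $\sqrt d\,b^{-i/\beta}$. We take the median and divide this factor out. The number of rows is at most $Cd\sum_ib^{I-i}2^{iD}\le CdK$.

**Decoder.** A *configuration* $X$ is a finite list of atoms $(c,\omega,\mathbf z)$ with distinct labels $\omega\in[0,1]^D$ and values $\mathbf z\in\mathbb R^d$. It predicts values for (2). Let $\operatorname{res}_V(X)$ be the largest Euclidean distance between a predicted and an observed vector at $V$.

For a set $Y$ of atoms, put
$$W(Y)=\max_{j\in Y}\prod_{l\in Y\setminus\{j\}}\|\omega_j-\omega_l\|_\infty^{-1}\ge1,\qquad W(\emptyset)=1.$$
For a connected subtree $\mathcal T$, let $X(\mathcal T)$ consist of the atoms whose cell is a height-zero node of $\mathcal T$. Define
$$\Xi_V(X)=\max_{\mathcal T\text{ with top node }V}2^{-R_0|\mathcal T|/4}\,128^{|X(\mathcal T)|}\,W(X(\mathcal T)).$$
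Given $\lambda\ge0$ and a cell $c$ with ancestors $V_0=\{c\},V_1,\dots,V_I$, put
$$\Pi_c(X)=1+\sum_{i=0}^I\Big(2^{-i}\,\Xi_{V_i}(X)+\frac{b^{-3i}}{\lambda}\sum_{\text{nodes }U\subseteq V_i}\operatorname{res}_U(X)^\beta\Big),$$
with $0/0=0$. For each $c$, choose measurably a configuration whose penalty $\Pi_c$ is at most twice the infimum. Output the list $\mathcal L_c$ of its values in cell $c$.

**Lemma 1.** *Suppose that $r_j^\beta\le\lambda$ for $j>Q$, that $\sum_{j>Q}r_j^\beta\le Q\lambda$, and that $\sigma^\beta\le\lambda$. There are random variables $Z_c\ge1$ and an event $\mathcal G$ of probability at least $1-CK^{-2}$ such that the following hold.*

*(a) $\sum_{j>Q,\,c_j=c}r_j^\beta\le\lambda Z_c$.*

*(b) On $\mathcal G$, the lists $(\mathbf x[j]:j\le Q,\ c_j=c)$ and $\mathcal L_c$ can be padded with zeros to a common length at most $Z_c$ and matched so that every pair satisfies $\|\mathbf z-\hat{\mathbf z}\|_2^\beta\le\lambda Z_c$.*

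*(c) If $Q=BM$, $\mathcal C$ is a fixed set of $M$ cells, and $\psi_j\ge0$ are fixed numbers, then*
$$E\Big[\sum_{c\in\mathcal C}Z_c^{3/\beta}\Big(\frac1M+\sum_{j\le Q,\,c_j=c}\psi_j\Big)\Big]^2\le C\Big[1+\frac1B\sum_j\psi_j^2+\Big(\frac1B\sum_j\psi_j\Big)^2\Big].$$

**Remark 1.** The error in (b) does not depend on the size of the large blocks. The measurements do not depend on $\lambda$.

## 3 Block Sparsity Estimation

### 3.1 Sparse Stable Projections

Let $S(d,a,1)$ be the law with characteristic function $\exp(-\|\mathbf u\|_2^a)$. A *row of type $(a,K)$* has independent blocks $K^{1/a}\iota_j\mathbf a_j$, with independent $\iota_j\sim\mathrm{Bernoulli}(1/K)$ and $\mathbf a_j\sim S(d,a,1)$. The case $K=1$ is the design of [16], and sparse stable rows go back to [8]. By multiplying characteristic functions, the observation is distributed as
$$\Big(K\sum_j\iota_jr_j^a\Big)^{1/a}\xi+\sigma\varepsilon,\qquad\xi\sim S(1,a,1). \tag{3}$$

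**Lemma 2.** *From $n'$ independent rows of type $(a,K)$ one can compute $\hat T_{a,K}$ such that, with probability at least $1-C/n'$,*
$$2\sum_{j\ge K}r_j^a+(2\sigma)^a\le\hat T_{a,K}\le C\Big(\sum_{j>K/100}r_j^a+\sigma^a\Big).$$

### 3.2 Estimation Procedure

For any set of observations, $\hat\Psi(t)$ denotes the average of $\cos(ty_i)$.

**The scalar case.** Consider a vector $\mathbf w$ with block size one, a threshold $\tau$, a noise level $\sigma_1$, and $B_1=8^J$ with $J\ge1$. Split
$$r^a=\tau^a\big(1-e^{-(r/\tau)^a}\big)+h(r). \tag{4}$$
For $\tau=0$, the first term and its estimator are zero.

We estimate the sum of the first terms by a characteristic function of subsampled data, as in [15]. Take $B_1$ rows with independent entries $\iota_j\xi_j$, where $\iota_j\sim\mathrm{Bernoulli}(1/B_1)$ and $\xi_j\sim S(1,a,1)$. Put
$$\hat\Phi=-B_1\tau^a\ln\frac{\hat\Psi(1/\tau)}{\varphi_0(\sigma_1/\tau)}.$$

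For the sum of the second terms, plugging in the output of Lemma 1 leaves a bias. We remove it by the multilevel Monte Carlo principle [4].

Hash the entries independently and uniformly into $B_1$ buckets. Let $S_0$ contain all buckets, and let $S_{\ell+1}$ be a uniformly chosen eighth of $S_\ell$. For $\ell=0,\dots,J$, split each bucket of $S_\ell$ into $4^\ell$ cells by fresh hashing. Apply Section 2.3 with
$$K=B_12^{-\ell},\qquad Q=B_14^\ell,\qquad\lambda=\tau^\beta4^{-\ell},$$
amplifying the rows by $4^{\ell/\beta}$. Let $G_\ell(\nu)$ be the sum of $h(|\hat z|)$ over the lists of all cells of bucket $\nu$, and let $G_{-1}=0$. The estimator of $\|\mathbf w\|_a^a$ is
$$\hat F_a=\hat\Phi+\sum_{\ell=0}^J8^\ell\sum_{\nu\in S_\ell}\big(G_\ell(\nu)-G_{\ell-1}(\nu)\big).$$
It uses at most $CB_1$ rows.

**Lemma 3.** *If $L(\mathbf w,\tau)\le B_1$ and $\sigma_1\le\tau/2$, there is an event $\mathcal G$ of probability at least $1-C/B_1$ such that*
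$$E\big[(\hat F_a-\|\mathbf w\|_a^a)^2\,1_{\mathcal G}\big]\le CB_1\,\tau^{2\min\{a,1\}}\big(\tau^a+\|\mathbf w\|_a^a/B_1\big)^{2\kappa}.$$

**The block case.** Let $k_*=\lfloor n/(C_*d)\rfloor$ and $B=200k_*$. The constant $C_*$ is chosen so that the following steps use at most $n$ rows. Each step uses fresh randomness.

*Step 1.* Compute $\hat T=\hat T_{\beta,B/2}$, $\hat T_{1,1}$ and $\hat T_{\alpha,1}$ from $dB$ rows each, and put $\tau=(\hat T/B)^{1/\beta}$. From $dB$ further rows of type $(a,1)$, compute the estimator of [16],
$$\tilde v_a=-t^{-a}\ln\frac{\hat\Psi(t)}{\varphi_0(\sigma t)},\qquad t=\hat T_{a,1}^{-1/a}.$$
All rows in Steps 2 and 3 are amplified by $B^{1/\beta}$. Their effective noise level is $\sigma_1=\sigma B^{-1/\beta}$.

*Step 2.* Apply Section 2.3 to $\mathbf x$ with $K=Q=B$ and $\lambda=\tau^\beta$. This gives cells $c_j$ and lists $\mathcal L_c$.

*Step 3.* Draw independent $\mathbf g_{cl}\sim N(0,I_d)$ for $c\le B$ and $l\le d$. Let $\mathbf w$ have entries $\langle\mathbf g_{c_jl},\mathbf x[j]\rangle$, indexed by $(j,l)$. Linear measurements of $\mathbf w$ are linear measurements of $\mathbf x$. Compute $\hat F_a$ for $\mathbf w$, taking $B_1$ to be the least power of $8$ that is at least $2dB$.

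*Step 4.* If $\hat T>\tilde v_\beta/4$, put $\hat v_a=\tilde v_a$. Otherwise use the lists as a control variate. With $\mu_a=E|N(0,1)|^a$, put
$$\hat v_a=\frac{\hat F_a}{d\mu_a}+\sum_c\sum_{\hat{\mathbf z}\in\mathcal L_c}\Big(\|\hat{\mathbf z}\|_2^a-\frac1{d\mu_a}\sum_{l=1}^d|\langle\mathbf g_{cl},\hat{\mathbf z}\rangle|^a\Big). \tag{5}$$
Output
$$\hat k_\alpha=(\hat v_\alpha/\hat v_1^\alpha)^{1/(1-\alpha)},\qquad\hat\Delta=\min\{1,\hat T/\tilde v_\beta\}.$$
Undefined expressions may be assigned any value. The threshold $\tau$ enters only the decoding, so the whole matrix is drawn in advance.

### 3.3 Finite Sample Properties

Let $\rho_a=\sigma/\|\mathbf x\|_{2,a}$ be the noise-to-signal ratios of [16], with unit scale parameter. Fix $\bar\rho<\infty$.

**Theorem 1.** *There are constants $C_0,C_1$ with the following property. Let $\mathbf x\neq\mathbf 0$ satisfy $\rho_1,\rho_\alpha\le\bar\rho$. Let $k\ge0$ be an integer, let $\delta\in(0,1)$, and suppose $n\ge C_0d\max\{k,1/\delta\}$. Then, with probability at least $1-\delta$,*
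$$\Big|\frac{\hat k_\alpha}{k_\alpha(\mathbf x)}-1\Big|\le\hat e:=\frac{C_1\hat\Delta}{\sqrt{\delta n}}\le\frac12,\qquad\hat\Delta\le\min\big\{1,\ C_1\big(\Delta_k(\mathbf x)+\rho_\beta^\beta\big)\big\}.$$

Since $\hat e$ is observable, this gives a confidence interval that adapts to the signal.

**Corollary 1.** *Under the same conditions, $[\hat k_\alpha/(1+\hat e),\ \hat k_\alpha/(1-\hat e)]$ contains $k_\alpha(\mathbf x)$ with probability at least $1-\delta$.*

**Remark 2.** The proof gives the same relative error bound for $\hat v_1$ and $\hat v_\alpha$. In particular, for $d=1$ and $\sigma=0$, $O(k)$ measurements estimate $\|\mathbf x\|_1$ within $k^{-1/2}\sum_{j>k}r_j$ with probability $0.99$.

**Remark 3.** The noise term depends on how the rows are scaled. Our amplification follows the scaling of sparse $\beta$-stable rows: a row meeting about a fraction $1/K$ of the blocks is amplified by $O(K^{1/\beta})$ relative to a dense row.

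### 3.4 Optimality

Let $\sigma=0$. For a class $\mathcal X$ of non-zero signals, let $\mathcal R_n(\mathcal X)$ be the infimum of the relative errors that some randomized scheme with $n$ linear measurements attains with probability at least $2/3$ at every $\mathbf x\in\mathcal X$. Each row may depend on all earlier observations.

**Theorem 2.** *There is a constant $C_2$ such that the following hold whenever $n\ge3C_0d$, $p\ge C_2n/d$ and $\Delta\in[0,1]$.*

*(a) If $1\le k\le n/(C_0d)$, then $\mathcal R_n(\{\Delta_k(\mathbf x)\le\Delta\})\asymp\Delta/\sqrt n$.*

*(b) If $k\ge C_2n/d$, then $\mathcal R_n(\{\Delta_k(\mathbf x)\le\Delta\})\asymp1/\sqrt n$, even for $\Delta=0$.*

*(c) For each fixed $s>0$,*
$$\mathcal R_n(\{r_j\le r_1j^{-s}\text{ for all }j\})\asymp n^{-1/2}(n/d)^{-(s\beta-1)_+}.$$

*The non-adaptive estimator $\hat k_\alpha$ attains all these rates without knowing $k$, $\Delta$ or $s$.*

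## 4 Examples

We compare the noiseless rates on the signals used in [16].

### 4.1 Exactly Block Sparse Case

Suppose $\mathbf x$ has at most $n/(C_0d)$ non-zero blocks. Then $\hat k_\alpha=k_\alpha(\mathbf x)$ with probability at least $1-C_0d/n$. The error in [16] remains of order $n^{-1/2}$.

### 4.2 Nearly Block Sparse Case

Let $\alpha=2$. For the profile $r_j\propto j^{-2}$ of [16, Section 2.2], the error falls from $n^{-1/2}$ to $O(d\,n^{-3/2})$. The profile $r_j\propto j^{-1}$ of [16, Section 4.2] is the boundary case of Theorem 2(c). On its class, the root-$n$ rate cannot be improved.

## 5 Conclusion

We have determined the noiseless minimax rate for estimating the block sparsity of compressible signals. One non-adaptive design attains it in every dimension.

The result concerns rates. The constants are very large, and we make no claim that the decoder is computationally efficient. Our interval is conservative, whereas the interval of [16] is asymptotically exact. A limit law at the faster rate, and the optimal dependence on the noise, remain open.

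## Appendix Proofs

**Proof of Lemma 1.** Let $X$ be the configuration of the non-discarded blocks $j\le Q$. Its residuals come only from the blocks $j>Q$ and from the noise.

*Step 1: moments of the penalty.* Since $D>m$, we have $\sup_{\omega'}E\|\omega-\omega'\|_\infty^{-m}\le C$. Conditionally on $|X(\mathcal T)|=q$, bounding the maximum in $W$ by a sum gives $E(128^qW)^m\le C_3^q$, where $C_3$ does not depend on $R_0$. The count $q$ is binomial with mean at most $|\mathcal T|$, so $EC_3^q\le e^{C_3|\mathcal T|}$.

There are at most $2^{bt}$ subtrees with $t$ nodes and a given top node. Hence, once $R_0$ is large enough,
$$E\,\Xi_V(X)^m\le\sum_{t\ge1}\big(2^{b-mR_0/4}e^{C_3}\big)^t\le1.$$

The variable $Y_c=\lambda^{-1}\sum_{j>Q,\,c_j=c}r_j^\beta$ is a sum of independent $[0,1]$-valued variables and has mean at most one. So $EY_c^m\le C$.

The median of $2m+1$ noise variables has tail $O(t^{-m-1})$. At height $i$, the $\beta$-th power of the norm of a noise vector therefore has $L^m$ norm at most $Cb^i\lambda$. At most $Cb^i$ vectors are measured inside $V_i$. By Minkowski's inequality, $\sum_{U\subseteq V_i}\operatorname{res}_U(X)^\beta$ has $L^m$ norm at most $Cb^{2i}\lambda$. Consequently,
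$$E\,\Pi_c(X)^m\le C. \tag{6}$$

*Step 2: a witness tree.* This step follows the witness tree method from hashing, see [14]. Fix $c$ and write $\Pi=\Pi_c(X)$. Let $X'$ be the decoder's configuration for $c$, so that $\Pi_c(X')\le2\Pi$.

We define sets $\mathcal A_U$ of atoms in the disjoint union of $X$ and $X'$, from the bottom up. At height zero, $\mathcal A_U$ contains all atoms of the cell. A node $U$ of height $i$ is *open* if $|\mathcal A_U|>R_i$, and *closed* otherwise. At positive height, $\mathcal A_U$ is the union of the sets of the open children of $U$.

Let $V$ be the lowest closed ancestor of $c$, or the root if there is none. Let $i$ be its height and let $q=|\mathcal A_V|$. Let $\mathcal T$ consist of $V$ and the open descendants joined to it through open nodes. Then $\mathcal A_V=X(\mathcal T)\sqcup X'(\mathcal T)$, and this set contains all atoms of cell $c$.

The nodes of $\mathcal T$ at height $i'<i$ carry disjoint sets of more than $R_{i'}$ atoms. Hence $|\mathcal T|\le1+2q/R_0$. If $i\ge1$, the child of $V$ containing $c$ is open. So in all cases $q\ge(R_i-R_0)/2$.

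With $\Omega=W(X(\mathcal T))\,W(X'(\mathcal T))$, it follows that
$$2\cdot4^i\Pi^2\ge\Xi_V(X)\,\Xi_V(X')\ge2^{-R_0/2}\,64^q\,\Omega.$$
Using $\Omega\ge1$ and $4^i\le2^{R_i}$, we obtain
$$\Omega\le C4^i8^{-R_i}\Pi^2,\qquad2^{R_i}\le C_4\Pi. \tag{7}$$

Let $\mathcal G$ be the event that $C_4\Pi_c(X)<2^{R_I}$ for all $c$. Since $R_I\ge K^{1/(D+1)}$, (6) gives $\Pr(\mathcal G^c)\le CK2^{-R_I}\le CK^{-2}$. On $\mathcal G$ we have $i<I$, so $V$ is closed and $q\le R_i$. Steps 3 and 4 take place on $\mathcal G$.

*Step 3: cancelling the other atoms.* For $P=\sum_\gamma p_\gamma\omega^\gamma$, define the submultiplicative norm $\|P\|=\sum_\gamma|p_\gamma|3^{|\gamma|}$. We need an elementary relative of Kergin interpolation [7]:

> For any $t$ points of $[0,1]^D$ and any polynomial $P$, there is $P^*$ of degree less than $t$ that agrees with $P$ at these points and satisfies $\|P^*\|\le(2^t-1)\|P\|$.

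For $t=0$, take $P^*=0$. Otherwise let $\zeta$ be the first point. Telescoping each monomial one factor at a time gives
$$P=P(\zeta)+\sum_{l=1}^D(\omega^{(l)}-\zeta^{(l)})P_l,\qquad\sum_l\|P_l\|\le\|P\|/2,$$
because $1+3+\dots+3^{g-1}\le3^g/2$. Replace each $P_l$ by its interpolant at the remaining points. The result has norm at most $\|P\|+2(2^{t-1}-1)\|P\|$, which proves the claim by induction.

Now let $\deg P\le R_i$ and put $P_V=P$. Process the closed nodes $U\subsetneq V$ from the top down. Let $P_U$ be minus the interpolant, at the labels of $\mathcal A_U$, of the sum of the polynomials already assigned to the ancestors of $U$. The degree of $P_U$ is allowed in (2), and
$$\|P_U\|\le2^{R_0+\dots+R_{i-1}}\|P\|\le2^{R_i}\|P\|.$$

Every atom in $V$ belongs to $\mathcal A_U$ for its lowest closed ancestor $U$. Therefore $f(c',\omega)=\sum_U1\{c'\in U\}P_U(\omega)$ equals $P$ on $\mathcal A_V$ and vanishes on all other atoms.

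For any $c''\in V$, both $f$ and $(c'-c'')f$ are linear combinations of the weights in (2). Give sign $+$ to the atoms of $X$ and sign $-$ to those of $X'$. For $e\in\{0,1\}$ we get
$$\Big\|\sum_{(c',\omega,\mathbf z)\in\mathcal A_V}\pm(c'-c'')^eP(\omega)\,\mathbf z\Big\|_2\le2b^i2^{R_i}\|P\|\,\mathcal E, \tag{8}$$
where $\mathcal E=\sum_{U\subseteq V}(\operatorname{res}_U(X)+\operatorname{res}_U(X'))$. The definition of the penalty gives $\mathcal E^\beta\le3b^{3i}\lambda\Pi$.

*Step 4: matching.* All distances here are sup-norm distances between labels in $\mathcal A_V$. Let $s_j$ be the distance from atom $j$ to the nearest other atom of its own configuration, or $1$ if there is none. Then $s_j\ge1/\Omega$. Call atoms $j,j'$ of opposite configurations *partners* if their distance is less than $\min\{s_j,s_{j'}\}/3$. An atom has at most one partner, which is then its nearest opposite atom.

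Fix $j$. For $\omega_l\ne\omega_j$, choose a coordinate in which these labels differ most. Let $\Lambda_l$ be the affine function of that coordinate equal to $1$ at $\omega_j$ and to $0$ at $\omega_l$. Both $\Lambda_l$ and $1-\Lambda_l$ have norm at most $4/\|\omega_j-\omega_l\|_\infty$.

Let $j'$ be a nearest opposite atom, at distance $\eta$, and put $P_0=\prod_{l\ne j,j'}\Lambda_l$. Every other opposite atom is at least half as far from $j$ as from $j'$. Hence $\|P_0\|\le8^q\Omega$. There are two cases.

- Suppose $j$ has no partner. Then $\eta\ge1/(3\Omega)$, and we take $P=P_0\Lambda_{j'}$. If no opposite atom exists, we take $P=P_0$. This polynomial is $1$ at $j$ and $0$ at the other atoms.

- Suppose $j'$ is its partner, and put $s'=\min\{s_j,s_{j'}\}$. For $l\neq j,j'$ we have $|\Lambda_l(\omega_{j'})-1|\le3\eta/(2s')\le1/2$. It follows that $|P_0(\omega_{j'})^{-1}-1|\le3\cdot2^q\eta/s'$. Take
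$$P=P_0\big[1+(P_0(\omega_{j'})^{-1}-1)(1-\Lambda_{j'})\big],$$
or $P=P_0$ if $\eta=0$. This polynomial is $1$ at $j$ and $j'$, and $0$ at the other atoms.

In both cases $\deg P<q\le R_i$ and $\|P\|\le13\cdot16^q\Omega^2$. Put $e_*=26\,b^i32^{R_i}\Omega^2\mathcal E$.

By (8) with $e=0$, an atom without a partner has norm at most $e_*$, and the values of partners differ by at most $e_*$. If partners lie in different cells, use (8) with $e=1$ and $c''$ equal to either cell. Both values then have norm at most $e_*$.

This matches the two lists of cell $c$, after padding, in at most $R_i\le C\Pi$ pairs. By (7),
$$e_*^\beta\le C\big((16b)^i2^{-R_i}\Pi^4\big)^\beta b^{3i}\lambda\Pi\le C\lambda\Pi^5.$$
So (a) and (b) hold with $Z_c=C\,\Pi_c(X)^5+Y_c$. By (6), $EZ_c^{8/\beta}\le C$.

*Step 5: proof of (c).* The term $\Xi_{\{c\}}(X)$ shows that cell $c$ holds at most $Z_c$ blocks with $j\le Q$. Each $Z_c$ is a symmetric function of the pairs $(c_j,\omega_j)_{j\le Q}$, because the values of these blocks cancel in the residuals. The variables $\chi_j=Z_{c_j}^{3/\beta}1\{c_j\in\mathcal C\}$, $j\le Q$, are therefore exchangeable. Moreover,
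$$E\sum_j\chi_j^2\le E\sum_{c\in\mathcal C}Z_c^{7/\beta}\le CM,\qquad E\Big(\sum_j\chi_j\Big)^2\le E\Big(\sum_{c\in\mathcal C}Z_c^{4/\beta}\Big)^2\le CM^2.$$
Hence $E\chi_1^2\le C/B$ and $E\chi_1\chi_2\le C/B^2$. Expanding $E(\sum_j\psi_j\chi_j)^2$ gives the last two terms in (c). The remaining term $M^{-1}\sum_{c\in\mathcal C}Z_c^{3/\beta}$ is bounded in $L^2$. ∎

**Proof of Lemma 2.** Put $\mu=\sum_j\min\{r_j,r_K\}^a\ge\sum_{j\ge K}r_j^a$. The variable $K\sum_j\iota_j\min\{r_j,r_K\}^a$ has mean $\mu$ and variance at most $Kr_K^a\mu\le\mu^2$. By the Paley–Zygmund inequality, it is at least $\mu/2$ with probability at least $1/8$. Since $\xi$ in (3) has a bounded density, $\Pr(|y|^a\ge c_0\mu)\ge1/10$ for a small $c_0$.

With probability at least $99/100$, no block $j\le K/100$ is kept. Markov's inequality for the other blocks, with tail bounds for $\xi$ and $\varepsilon$, gives
$$\Pr\Big(|y|^a>C\Big(\sum_{j>K/100}r_j^a+\sigma^a\Big)\Big)\le\frac1{40}.$$
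By Chebyshev's inequality, the empirical $0.95$-quantile $\hat q$ of the $|y_i|^a$ lies between these two thresholds with probability at least $1-C/n'$. Take $\hat T_{a,K}=2\hat q/c_0+(2\sigma)^a$. ∎

**Proof of Lemma 3.** By (1), Lemma 1 applies at each level, conditionally on $S_\ell$. Since $K\ge B_1^{2/3}$ and $K$ varies geometrically, the events $\mathcal G_\ell$ all hold with probability at least $1-C/B_1$. If $\tau=0$, the lists are then exact up to zeros, and $\hat F_a$ is exact. Otherwise rescale so that $\tau=1$. Here $r_j$ denotes the ordered values of $|w_j|$.

*The bounded part.* Put $\phi_j=1-e^{-r_j^a}$, so that $\sum_j\phi_j\le B_1$. Then
$$\Psi:=E\hat\Psi(1)=\varphi_0(\sigma_1)\prod_j(1-\phi_j/B_1)\ge e^{-2}/2,\qquad\Big|B_1\sum_j\ln(1-\phi_j/B_1)+\sum_j\phi_j\Big|\le1.$$
The event $|\hat\Psi(1)-\Psi|\le\Psi/2$ has probability at least $1-C/B_1$. Restricted to it, $\hat\Phi-\sum_j\phi_j$ has second moment at most $CB_1$.

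*The error in one bucket.* Put $\psi(r)=\min\{r^\beta,r^{(a-1)_+}\}$. Apply (1) to the indices $j>B_1$. Apply Jensen's inequality to the others, noting that $2(a-1)_+\le a$. This gives
$$1+\frac1{B_1}\sum_j\psi(r_j)^2+\Big(\frac1{B_1}\sum_j\psi(r_j)\Big)^2\le C\Gamma,\qquad\Gamma=\Big(1+\frac{\|\mathbf w\|_a^a}{B_1}\Big)^{2\kappa}. \tag{9}$$

The function $u-1+e^{-u}$ has derivative between $0$ and $\min\{1,u\}$. Hence $|r-r'|\le\eta$ implies
$$|h(r)-h(r')|\le2\eta^{\min\{a,1\}}\big(\psi(r)+\eta^{\min\{a,1\}}\big).$$
For $a\le1$, this uses $|r^a-r'^a|\le\eta^a$. For $a>1$, it uses $h'\le2\psi$ and $\psi(r+\eta)\le\psi(r)+\eta$. Also $h(r)\le r^{2\beta}$ for $r\le1$.

Let $M=4^\ell$. On $\mathcal G_\ell$, Lemma 1(a) and (b) bound the error in cell $c$ by
$$\frac CM\,Z_c^{3/\beta}\Big(\frac1M+\sum_{j\le Q,\,c_j=c}\psi(r_j)\Big).$$
Let $H(\nu)$ be the true sum of $h(r_j)$ in bucket $\nu$, and put $e_\ell(\nu)=(G_\ell(\nu)-H(\nu))1_{\mathcal G_\ell}$. Lemma 1(c) and (9) give
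$$E[e_\ell(\nu)^2\mid S_\ell]\le C16^{-\ell}\Gamma,\qquad\nu\in S_\ell.$$

*Summing the levels.* Put $S_{J+1}=\emptyset$. On $\bigcap_\ell\mathcal G_\ell$, the multilevel sum minus $\sum_\nu H(\nu)$ equals
$$\sum_{\ell=0}^J\Big(8^\ell\sum_{\nu\in S_\ell}e_\ell(\nu)-8^{\ell+1}\sum_{\nu\in S_{\ell+1}}e_\ell(\nu)\Big).$$
For $\ell<J$, conditionally on $S_\ell$ and $e_\ell$, the set $S_{\ell+1}$ is a uniform eighth of $S_\ell$. The $\ell$-th bracket is thus conditionally centered. Its conditional variance is at most $8^{\ell+1}B_1$ times the average of $e_\ell^2$ over $S_\ell$.

Its second moment is therefore at most $CB_12^{-\ell}\Gamma$. The same bound holds for $\ell=J$, since $|S_J|=1$ and $8^J=B_1$. Minkowski's inequality completes the proof. ∎

**Proof of Theorem 1.** For large $C_0$ we have $k\le k_*$ and $dB\asymp n$. The exceptional events below have total probability $O(1/B)$, which is at most $\delta/2$.

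Condition on the three statistics $\hat T,\hat T_{1,1},\hat T_{\alpha,1}$, and assume that they satisfy Lemma 2. Then
$$L(\mathbf x,\tau)\le B,\qquad\sigma_1\le\tau/2,\qquad\hat T\le Cv_\beta\big(\Delta_k(\mathbf x)+\rho_\beta^\beta\big). \tag{10}$$

For the dense rows, $E\hat\Psi(t)=\varphi_0(\sigma t)e^{-v_at^a}\ge e^{-1}/2$ and $t^{-a}\le Cv_a$. By Chebyshev's inequality, with probability at least $1-\delta/4$, both values of $a$ satisfy
$$|\tilde v_a/v_a-1|\le C/\sqrt{\delta n}\le1/2. \tag{11}$$

Let $v_a^*$ denote the right side of (5), whichever branch is used. We bound its error next.

*Lemma 3 applies to $\mathbf w$.* If $\tau=0$, then $L(\mathbf w,0)\le dB$. Otherwise let $L_c$ be the contribution of cell $c$ to $L(\mathbf x,\tau)$, so that $EL_c^2\le2$. Given the cells, the contributions of the pairs $(c,l)$ to $L(\mathbf w,\tau)$ are independent. Each has mean at most $L_c$ and $L^2$ norm at most $2L_c$. Hence $L(\mathbf w,\tau)\le2dB\le B_1$ with probability at least $1-C/(dB)$.

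*Decomposition of the error.* Define
$$f_c(\mathbf g)=\frac1{\mu_a}\Big(\sum_{j:\,c_j=c}|\langle\mathbf g,\mathbf x[j]\rangle|^a-\sum_{\hat{\mathbf z}\in\mathcal L_c}|\langle\mathbf g,\hat{\mathbf z}\rangle|^a\Big).$$
Then
$$v_a^*-v_a=\frac{\hat F_a-\|\mathbf w\|_a^a}{d\mu_a}+\frac1d\sum_{c,l}\big(f_c(\mathbf g_{cl})-E_{\mathbf g}f_c\big). \tag{12}$$
We claim that, restricted to the good events, each term has second moment at most
$$C\,\frac Bd\,\tau^{2\min\{a,1\}}(\tau^a+v_a/B)^{2\kappa}. \tag{13}$$
For the first term, use Lemma 3, the identity $E\|\mathbf w\|_a^a=d\mu_av_a$, and Jensen's inequality with $2\kappa\le1$.

The second term vanishes if $\tau=0$, so rescale to $\tau=1$. If $\|\mathbf z-\hat{\mathbf z}\|_2\le\eta$, Gaussian moment bounds give
$$\big\|\,|\langle\mathbf g,\mathbf z\rangle|^a-|\langle\mathbf g,\hat{\mathbf z}\rangle|^a\big\|_{L^2}\le C\big(\eta^a+1\{a>1\}\,\eta\|\mathbf z\|_2^{a-1}\big).$$
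Lemma 1(a) and (b) therefore yield
$$\|f_c\|_{L^2}\le CZ_c^{3/\beta}\Big(1+\sum_{j\le B,\,c_j=c}\psi(r_j)\Big).$$
Given Step 2, the summands in the second term of (12) are independent and centered. Its conditional variance is at most $d^{-1}\sum_c\|f_c\|_{L^2}^2$. Now Lemma 1(c) with $M=1$, and (9) applied to $(\mathbf x,B)$, prove (13).

Put $\theta=\tau(B/v_a)^{1/a}$. By (13), outside a further event of probability $\delta/4$, both values of $a$ satisfy
$$|v_a^*/v_a-1|\le C\theta^{\min\{a,1\}}(1+\theta^a)^\kappa/\sqrt{\delta n}. \tag{14}$$

*The two branches.* If $\hat T>\tilde v_\beta/4$, then $\hat\Delta\ge1/4$ and we use (11). Otherwise $\hat T\le v_\beta/2$. By (1) and Hölder's inequality,
$$v_\beta/2\le\sum_{j\le B}r_j^\beta\le B^{1-\beta/a}v_a^{\beta/a}.$$
Hence $\theta^\beta\le2\hat T/v_\beta\le1$, and we use (14) together with $\min\{a,1\}\ge\beta$.

In both branches, $|\hat v_a/v_a-1|\le C\hat\Delta/\sqrt{\delta n}$. This is small when $C_0$ is large, so the mean value theorem transfers the bound to $\hat k_\alpha$. The bound on $\hat\Delta$ follows from (10) and (11). ∎

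**Proof of Theorem 2.** The upper bounds follow from Theorem 1 with $\delta=1/3$. For (c) with $s\beta>1$, use $\Delta_k\le Ck^{1-s\beta}$ with $k=\lfloor n/(C_0d)\rfloor$.

For the lower bounds we use Gaussian priors, as is standard for linear sketches, see for example [10]. Let $q=\lceil C_5n/d\rceil$, where $C_5$ is large, and choose $C_2$ so that $q+1\le C_2n/d$. For $u\in(0,1]$, put $\lambda=(u/q)^{1/\beta}$.

Take the first block to be a fixed unit vector. Take the next $q$ blocks to be $\lambda\theta\mathbf g_j$, with independent $\mathbf g_j\sim N(0,I_d/d)$, and set the others to zero. We compare $\theta_0=1$ with $\theta_1=1+1/(4\sqrt n)$.

*The two priors are hard to distinguish.* Subtract the known first block. Orthonormalize the successive rows on the $qd$ Gaussian coordinates. Even for adaptive rows, each non-redundant observation is $N(0,\lambda^2\theta^2/d)$, independently of the past.

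The Kullback–Leibler divergence between the two transcripts is thus at most $n(\theta_1-1)^2=1/16$. By Pinsker's inequality, every test errs with probability at least $0.41$ under one of the priors.

*The sparsities are separated.* For $0<t\le2$, we have $|\|\mathbf g_j\|_2^t-1|\le|\|\mathbf g_j\|_2^2-1|$. So $\|\mathbf g_j\|_2^t$ has variance at most $2/d$. Its mean lies between a positive absolute constant and $1$.

With probability at least $0.98$, the averages $M_t=q^{-1}\sum_j\|\mathbf g_j\|_2^t$ are within $C/\sqrt{qd}\le1$ of their means, for the at most three values of $t$ used below. With $\beta'=\max\{\alpha,1\}$,
$$(\beta'-\beta)\ln k_\alpha(\mathbf x)=\beta'\ln\big(1+u\theta^\beta M_\beta\big)-\beta\ln\big(1+q\lambda^{\beta'}\theta^{\beta'}M_{\beta'}\big).$$
Here $q\lambda^{\beta'}\le uq^{1-\beta'/\beta}$. Replacing the averages by their means changes the right side by $O(u/\sqrt{qd})$. For large $C_5$, the resulting function of $\theta$ has derivative at least $c_1u$ on $[1,2]$.

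For large $C_5$, the typical values of $\ln k_\alpha$ under the two priors therefore lie in intervals at distance at least $c_2u/\sqrt n$. Suppose a class $\mathcal X$ contains all these typical signals. An estimator with relative error $c_3u/\sqrt n$ on $\mathcal X$, for small $c_3$, would give a test with error at most $1/3+0.02<0.41$. Hence $\mathcal R_n(\mathcal X)\ge c_3u/\sqrt n$.

*Choice of $u$.* For (a), typical signals have $\Delta_1(\mathbf x)\le u\theta^\beta M_\beta\le4u$, so we take $u=\Delta/4$. The case $\Delta=0$ is trivial. For (b), the signals are block $(q+1)$-sparse, so we take $u=1$.

For (c), the classes are nested, so we may assume $s\beta\ge1$. Since $M_{1/s}\le2$, the $j$-th largest Gaussian block has norm at most $2\lambda(2q/j)^s$. For $\lambda=(4q)^{-s}/2$, this is at most $(j+1)^{-s}$, so the signal lies in the class. This choice gives $u=q\lambda^\beta\le1$ and $u\asymp(n/d)^{1-s\beta}$. ∎
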